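\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\hth}{\hat\theta_n}

\begin{document}

\title{An Elementary Proof of the Null Limit of\\ Specification Tests for the Propensity Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Sant'Anna and Song (2019), according to which their projected residual process has the same Gaussian limit for every $\sqrt n$-consistent estimator. The proof needs no entropy bound and no uniform law of large numbers over the parameter space. A least squares identity removes the estimator from the residuals, and a counting argument removes it from the indicators. We make explicit two conditions that appear in the original article but not in the statement of its theorem: the errors are centered given the covariates, and the propensity score has a bounded density, which we take to be a Lebesgue density. Examples show that the theorem is false if either condition is omitted.
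\end{abstract}

\section{Introduction}

Many treatment effect estimators adjust for the propensity score of Rosenbaum and Rubin (1983), and in practice that score comes from a parametric model. Sant'Anna and Song (2019), henceforth SS, check such a model by cumulating its residuals in the order of the fitted values, after projecting out the gradient of the model. Their Theorem 1 says that estimating the parameter has no first-order effect on this process, and identifies its Gaussian limit. Their tests, local power analysis and bootstrap all build on this result.

The difficulty is that the estimator appears inside an indicator function. SS handle it through a quantile transformation, a bracketing entropy bound and the bracketing central limit theorem. They then expand two processes separately and check that the estimation effects cancel. The argument takes seven auxiliary lemmas.

In this paper we reach the same conclusion with two short lemmas and classical tools. We round the estimator to a grid of polynomial size, which changes only $o_p(\sqrt n)$ of the indicators. On the grid, one application of Hoeffding's inequality suffices. We then expand the model around the estimator, so that the projection annihilates the linear term exactly.

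The scope of the result needs a comment. Read in isolation, with only the hypotheses listed in its statement, the theorem of SS is false, so no proof can reach that literal version. We prove its entire conclusion, for every $\sqrt n$-consistent estimator and with no additional smoothness or moments, under two conditions drawn from elsewhere in their article. The first is that the errors are centered given the covariates, which SS use in proving their Lemma A.3. The second is the upper bound on the density of the propensity score that precedes their Lemma 1, with the unspecified dominating measure taken to be Lebesgue measure. We show that neither can be dropped. We also show that the density bound can be exchanged for the Donsker property on which SS rely, so that no case covered by their method is lost.

The work closest to our treatment of the indicators is Stute and Zhu (2002), whose equicontinuity argument SS follow, and van der Vaart and Wellner (2007). Theorem 3.2 of the latter combines entropy methods with a small-ball condition, their (19), of the same type as our Lemma \ref{ball}. They verify that condition through continuity of a conditional distribution, which we do not need. Using a grid with an exponential inequality is familiar from Bahadur (1966), and counting indicator patterns given the sample is due to Vapnik and Chervonenkis (1971). The averaging argument of Lemma \ref{ball} is what makes these devices sufficient here, and we have not seen it elsewhere.

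Our treatment of the projection also has precedents. The principle goes back to Neyman (1959); see also Wooldridge (1990) and Escanciano and Goh (2014). Li and Song (2025, Theorem 5) use the sample projection matrix to remove the linear term from the residuals, as we do. Their weights before projection do not contain the estimator, and neither do those of Escanciano, Sant'Anna and Song (2025), so the main difficulty does not arise in those papers.

Section \ref{frame} fixes the notation, Section \ref{theory} states the results, and Section \ref{concl} concludes. Appendix A contains the whole proof of the theorem. Appendix B proves the supplementary results about its hypotheses.

\section{Testing Framework}\label{frame}

\subsection{Background}

Let $(D_i,X_i)$, $1\le i\le n$, be independent copies of $(D,X)\in\{0,1\}\times\mathbb R^d$, and put $p(X)=\Pp(D=1\mid X)$. The model is a family of measurable functions $q(\cdot,\theta)$ with values in $\Pi=[0,1]$, indexed by $\theta\in\Theta\subset\mathbb R^k$. The null hypothesis is correct specification,
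\begin{equation}\label{null}
H_0:\quad p(X)=q(X,\theta_0)\ \text{ a.s., for some }\theta_0\in\Theta .
\end{equation}
The tests of SS are built on its consequence
\begin{equation}\label{weak}
\E[D-q(X,\theta_0)\mid q(X,\theta_0)]=0\ \text{ a.s.}
\end{equation}
SS display (\ref{weak}) as their null, but their proof uses (\ref{null}). Section \ref{role} shows that the distinction matters.

\subsection{The projection-based process}

Let $g(x,\theta)=\partial q(x,\theta)/\partial\theta$, and let $\hth$ estimate $\theta_0$. Write $q_i,g_i$ for the values of $q,g$ at $(X_i,\theta_0)$, write $\hat q_i,\hat g_i$ for their values at $(X_i,\hth)$, and set $\varepsilon_i=D_i-q_i$. Define
\begin{align*}
\Delta&=\E[g_1g_1'], & G(u)&=\E[g_1 1\{q_1\le u\}], & \beta(u)&=\Delta^{-1}G(u),\\
\hat\Delta&=\frac1n\sum_{i=1}^n\hat g_i\hat g_i', & \hat G(u)&=\frac1n\sum_{i=1}^n\hat g_i1\{\hat q_i\le u\}, & \hat\beta(u)&=\hat\Delta^{-1}\hat G(u).
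\end{align*}
Regressing the indicator on the gradient, in the population and in the sample, leaves the residuals
\[
w_i(u)=1\{q_i\le u\}-g_i'\beta(u),\qquad \hat w_i(u)=1\{\hat q_i\le u\}-\hat g_i'\hat\beta(u).
\]
These are the weights that SS denote by $\mathcal P1\{q_i\le u\}$ and $\mathcal P_n1\{\hat q_i\le u\}$. The test process and its infeasible counterpart are
\[
\hat R_n^p(u)=\frac1{\sqrt n}\sum_{i=1}^n(D_i-\hat q_i)\hat w_i(u),\qquad
R_{n0}^p(u)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_iw_i(u),\qquad u\in\Pi .
\]

\section{Asymptotic theory}\label{theory}

\subsection{Asymptotic null distribution}

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, and $\Rightarrow$ for weak convergence in $l^\infty(\Pi)$ with the supremum norm. The first three assumptions are those of SS, with the same numbers.

\begin{assumption}\label{a1}
$\Theta$ is compact, $\theta_0$ is an interior point of it, and $\|\hth-\theta_0\|=O_p(n^{-1/2})$.
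\end{assumption}

\begin{assumption}\label{a2}
On a neighborhood $\Theta_0\subset\Theta$ of $\theta_0$, each map $\theta\mapsto q(x,\theta)$ is twice continuously differentiable. With $J=\partial g/\partial\theta'$, the envelopes
\[
L=\sup_{\theta\in\Theta_0}\|g(X,\theta)\|,\qquad H=\sup_{\theta\in\Theta_0}\|J(X,\theta)\|
\]
are integrable. The matrix $\E[g(X,\theta)g(X,\theta)']$ exists and is invertible for $\theta\in\Theta_0$.
\end{assumption}

\begin{assumption}\label{a3}
For some constant $C$, the distribution functions $F_\theta$ of $q(X,\theta)$ obey $|F_{\theta_1}(u)-F_{\theta_2}(u)|\le C\|\theta_1-\theta_2\|$ for all $u$, $\theta_1$ and $\theta_2$.
\end{assumption}

The fourth is our reading of the density condition in Section 2.1 of SS. They also bound the density from below, which we do not need.

\begin{assumption}\label{a4}
$p(X)$ has a Lebesgue density bounded by a constant $b$.
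\end{assumption}

\begin{theorem}\label{main}
Under $H_0$ and Assumptions \ref{a1}--\ref{a4},
\[
\sup_{u\in\Pi}\bigl|\hat R_n^p(u)-R_{n0}^p(u)\bigr|=o_p(1)\qquad\text{and}\qquad \hat R_n^p\Rightarrow R_\infty^p,
\]
where $R_\infty^p$ is a centered Gaussian process with covariance
\[
K^p(u_1,u_2)=\E[q_1(1-q_1)\,w_1(u_1)\,w_1(u_2)].
\]
\end{theorem}

\subsection{Role of the hypotheses}\label{role}

The two results of this subsection are not used in proving Theorem \ref{main}. The first explains why the statement in SS has to be read together with (\ref{null}) and some condition such as Assumption \ref{a4}.

\begin{proposition}\label{counter}
In each of the following situations there are a model, an estimator and a point $u\in\Pi$ for which $|\hat R_n^p(u)|\to\infty$ in probability:
\begin{enumerate}
\item[(i)] Assumptions \ref{a1}--\ref{a4} hold, and (\ref{weak}) holds in place of (\ref{null});
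\item[(ii)] Assumptions \ref{a1}--\ref{a3} and (\ref{null}) hold.
\end{enumerate}
\end{proposition}

The second concerns the class $\mathcal F=\{x\mapsto1\{q(x,\theta)\le u\}:u\in\Pi,\ \theta\in\Theta\}$.

\begin{proposition}\label{donsker}
Theorem \ref{main} remains true if Assumption \ref{a4} is replaced by the requirement that $\mathcal F$ be a Donsker class.
\end{proposition}

For Probit and Logit models, $\mathcal F$ consists of indicators of half-spaces, which form a Donsker class under every distribution. For these models, $H_0$ and Assumptions \ref{a1}--\ref{a3} are therefore enough.

Lemma A.2 of SS asserts that Assumptions \ref{a1} and \ref{a3} always make $\mathcal F$ Donsker. Propositions \ref{counter}(ii) and \ref{donsker} show that they do not. The proof of that lemma writes $1\{q(X,\theta)\le u\}=1\{U\le F_\theta(u)\}$ and treats the uniform variable $U$ as common to all $\theta$, whereas $U$ depends on $\theta$.

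\section{Conclusion}\label{concl}

The null limit of the projection-based process follows from the normal equations of least squares, Hoeffding's inequality and the classical limit theory of the empirical distribution function. The argument uses only integrable derivative envelopes and the existence of $\Delta$, and it avoids the faulty Donsker lemma. The limit theory of SS stands for correctly specified Probit and Logit models, and for general smooth models when the true score has a bounded density.

\appendix
\section*{Appendix A: Mathematical Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}

The hypotheses of Theorem \ref{main} are in force throughout this appendix. We may take $\Theta_0$ to be a ball centered at $\theta_0$. Let $L_i,H_i$ be the envelopes evaluated at $X_i$. Probabilities are outer probabilities where necessary. Besides the law of large numbers and the central limit theorem, we use three standard facts.

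\begin{enumerate}
\item[(F1)] If $\xi_1,\dots,\xi_N$ are independent and centered, and each lies in an interval of length one, then $\Pp(|\sum_i\xi_i|>x)\le2e^{-2x^2/N}$ (Hoeffding, 1963).
\item[(F2)] If $F_n$ is the empirical distribution function of an i.i.d.\ real sample from $F$, then $\sqrt n(F_n-F)$ converges weakly to a tight limit in $l^\infty(\mathbb R)$ (Donsker's theorem). In particular its supremum norm is $O_p(1)$.
\item[(F3)] If $\E|\xi|<\infty$, then $x\Pp(|\xi|>x)\to0$ as $x\to\infty$. By the union bound, i.i.d.\ copies of $\xi$ satisfy $\max_{i\le n}|\xi_i|=o_p(n)$.
\end{enumerate}

The first lemma says that fitted values rarely fall in a very short interval. Assumptions \ref{a3} and \ref{a4} give the bound $O(\delta)$ at once, but the rounding argument needs $o(\delta)$.

\begin{lemma}\label{ball}
As $\delta\downarrow0$,
\[
\rho(\delta):=\sup_{\|\theta-\theta_0\|\le\delta}\ \sup_{u\in\Pi}\ \Pp\bigl(|q(X,\theta)-u|\le\delta^5\bigr)=o(\delta).
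\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{ball}:}
Take $\delta<1$ smaller than the radius of $\Theta_0$, and fix $\theta$ and $u$. For $0\le s\le1$ let
\[
f(s)=q\bigl(X,\theta+s(\theta_0-\theta)\bigr)-u,
\]
so that $|f''|\le H\delta^2$. Let $S=\{s\in[0,\delta]:|f(s)|\le\delta^5\}$, and let $|S|$ be its Lebesgue measure.

If $|S|>\delta^3$, then $S$ contains two points more than $\delta^3$ apart, and the mean value theorem gives a point where $|f'|\le2\delta^2$. Then $|f'|\le(2+H)\delta^2$ on all of $[0,1]$, and so $|f(1)|\le(3+H)\delta^2$. Hence
\[
|S|\le\delta^3+\delta1_A,\qquad\text{where }A=\{|q(X,\theta_0)-u|\le(3+H)\delta^2\}.
\]
On the other hand, as $s$ runs over $[0,\delta]$ the parameter moves by at most $\delta^2$. Assumption \ref{a3} therefore gives $\Pp(s\in S)\ge\Pp(0\in S)-2C\delta^2$. Averaging over $s\in[0,\delta]$, we obtain for every $\eta>0$
\begin{align*}
\Pp(0\in S)\le2C\delta^2+\frac{\E|S|}{\delta}
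&\le(2C+1)\delta^2+\Pp(A)\\
&\le(2C+1)\delta^2+2b\eta\delta+\Pp(3+H>\eta/\delta).
\end{align*}
The left side is the probability in the lemma, and the right side is free of $\theta$ and $u$. By (F3), $\limsup_{\delta\downarrow0}\rho(\delta)/\delta\le2b\eta$, and $\eta$ is arbitrary. $\square$

\bigskip
The second lemma removes the estimator from the indicators. Put
\[
d_i(u,\theta)=1\{q(X_i,\theta)\le u\}-1\{q_i\le u\}.
\]

\begin{lemma}\label{ind}
We have
\[
\sup_{u\in\Pi}\sum_{i=1}^n|d_i(u,\hth)|=o_p(n)\qquad\text{and}\qquad
\sup_{u\in\Pi}\Bigl|\sum_{i=1}^n\varepsilon_id_i(u,\hth)\Bigr|=o_p(\sqrt n).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{ind}:}
Fix $M,\eta>0$, and let $\delta=M/\sqrt n$ and $B=\{\theta:\|\theta-\theta_0\|\le\delta\}$. By Assumption \ref{a1}, it suffices to prove both bounds uniformly over $\theta\in B$.

\medskip
\emph{Few indicators change.} If $d_i(u,\theta)\ne0$, then $u$ lies between $q_i$ and $q(X_i,\theta)$, so $|q_i-u|\le\delta L_i$. Thus either $|q_i-u|\le n^{-1/4}$ or $n^{1/4}\delta L_i>1$. By Assumption \ref{a4}, (F2) and $\E L<\infty$,
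\begin{equation}\label{count}
N_n:=\sup_{u\in\Pi,\,\theta\in B}\sum_i|d_i(u,\theta)|
\le\sup_u\sum_i1\{|q_i-u|\le n^{-1/4}\}+n^{1/4}\delta\sum_iL_i=O_p(n^{3/4}).
\end{equation}
This proves the first claim.

\medskip
\emph{The bound on a grid.} Choose a deterministic set $T\subset B$ of $O(n^{3k})$ points such that every point of $B$ is within $\delta^5/(2n)$ of $T$. Condition on $X_1,\dots,X_n$. Under $H_0$ the $\varepsilon_i$ are then independent and centered, and each lies in an interval of length one. For each $t\in T$, the vector $(d_i(u,t))_{i\le n}$ takes at most $2n+1$ values as $u$ varies. If $N_n\le n^{4/5}$, then (F1) gives
\begin{equation}\label{grid}
\Pp\Bigl(\max_{t\in T}\sup_u\Bigl|\sum_i\varepsilon_id_i(u,t)\Bigr|>\eta\sqrt n\ \Big|\ X_1,\dots,X_n\Bigr)
\le2(2n+1)\,|T|\,e^{-2\eta^2n^{1/5}}\to0 .
\end{equation}
By (\ref{count}), the unconditional probability also tends to zero.

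\medskip
\emph{Rounding to the grid.} Let $m=\lceil\eta\sqrt n\rceil$. Call a pair $(t,j)\in T\times\{1,\dots,n\}$ \emph{crowded} if $|q(X_i,t)-q(X_j,t)|\le\delta^5$ for at least $m$ indices $i\ne j$. Conditioning on $X_j$ for each pair gives
\[
\Pp(\text{some pair is crowded})\le n|T|\binom nm\rho(\delta)^m\le n|T|\Bigl(\frac{e\,n\rho(\delta)}{m}\Bigr)^m\to0,
\]
because $n\rho(\delta)/m\to0$ by Lemma \ref{ball}. Also $\Pp(\max_iL_i>n)\to0$ by (F3).

Suppose that no pair is crowded and that $\max_iL_i\le n$. Given $\theta\in B$, take $t\in T$ within $\delta^5/(2n)$ of it. If $d_i(u,\theta)\ne d_i(u,t)$, then $|q(X_i,t)-u|\le\delta^5/2$. For each $u$ this holds for at most $m$ indices, since otherwise any one of them would form a crowded pair with $t$. Replacing $\theta$ by $t$ therefore changes $\sum_i\varepsilon_id_i(u,\theta)$ by at most $m$. In view of (\ref{grid}),
\[
\sup_{u\in\Pi,\,\theta\in B}\Bigl|\sum_i\varepsilon_id_i(u,\theta)\Bigr|\le2\eta\sqrt n+1
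\]
with probability tending to one. Since $\eta$ is arbitrary, the second claim follows. $\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}:}
Write $\|a\|_n^2=n^{-1}\sum_i\|a_i\|^2$. We work on the event $\|\hth-\theta_0\|\le n^{-1/4}$, whose probability tends to one. All $o_p$ terms below are uniform in $u$. By (F3),
\begin{equation}\label{Hn}
\|H\|_n^2\le\max_iH_i\cdot\frac1n\sum_iH_i=o_p(n).
\end{equation}

\emph{Step 1: the regression coefficients.} By (\ref{Hn}), $\|\hat g-g\|_n\le\|\hth-\theta_0\|\,\|H\|_n=o_p(1)$. Also $\|g\|_n=O_p(1)$, because $\Delta$ exists. The Cauchy--Schwarz inequality and Lemma \ref{ind} give
\begin{align*}
\Bigl\|\hat\Delta-\frac1n\sum_ig_ig_i'\Bigr\|&\le\|\hat g-g\|_n\bigl(\|\hat g\|_n+\|g\|_n\bigr)=o_p(1),\\
\Bigl\|\hat G(u)-\frac1n\sum_ig_i1\{q_i\le u\}\Bigr\|&\le\|\hat g-g\|_n+\|g\|_n\,\|d(u,\hth)\|_n=o_p(1).
\end{align*}
The two averages on the left converge to $\Delta$ and $G(u)$. The second does so uniformly in $u$, by the Glivenko--Cantelli monotonicity argument applied to the positive and negative parts of each coordinate of $g_i$. So $\hat\Delta$ is invertible with probability tending to one, and $\hat\beta(u)=\beta(u)+o_p(1)$, where $\beta$ is bounded.

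\medskip
\emph{Step 2: the residuals.} As the residual from a least squares regression of an indicator on $\hat g$, the weight $\hat w(u)$ satisfies
\[
\sum_i\hat g_i\hat w_i(u)=0\qquad\text{and}\qquad\|\hat w(u)\|_n\le1 .
\]
Taylor's formula around $\hth$ reads
\[
D_i-\hat q_i=\varepsilon_i+\hat g_i'(\theta_0-\hth)+r_i,\qquad|r_i|\le H_i\|\hth-\theta_0\|^2 .
\]
The linear term contributes exactly zero to $\hat R_n^p(u)$. The remainder contributes at most $\sqrt n\,\|\hth-\theta_0\|^2\|H\|_n$, which is $o_p(1)$ by (\ref{Hn}). With $S_n=n^{-1/2}\sum_i\varepsilon_ig_i=O_p(1)$, it follows that
\begin{align*}
\hat R_n^p(u)-R_{n0}^p(u)={}&\frac1{\sqrt n}\sum_i\varepsilon_id_i(u,\hth)-\bigl(\hat\beta(u)-\beta(u)\bigr)'S_n\\
&-\hat\beta(u)'\frac1{\sqrt n}\sum_i\varepsilon_i(\hat g_i-g_i)+o_p(1).
\end{align*}
The first term is $o_p(1)$ by Lemma \ref{ind}, and the second by Step 1. For the third, let $\omega_n(x)=\sup_{\|\theta-\theta_0\|\le n^{-1/4}}\|J(x,\theta)-J(x,\theta_0)\|$. Then
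\[
\Bigl\|\frac1{\sqrt n}\sum_i\varepsilon_i(\hat g_i-g_i)\Bigr\|
\le\sqrt n\,\|\hth-\theta_0\|\Bigl(\Bigl\|\frac1n\sum_i\varepsilon_iJ(X_i,\theta_0)\Bigr\|+\frac1n\sum_i\omega_n(X_i)\Bigr).
\]
This is $o_p(1)$, since $\E[\varepsilon_1J(X_1,\theta_0)]=0$ under $H_0$, and $\E\,\omega_n(X)\to0$ by dominated convergence with envelope $2H$. The first assertion of the theorem is proved.

\medskip
\emph{Step 3: the limit.} Let $\alpha_n$ and $\gamma_n$ be the processes in (F2) for the samples $q_i$ and $q_i+2(1-D_i)$, respectively. For $u\in\Pi$,
\[
\varepsilon_i1\{q_i\le u\}=1\{q_i+2(1-D_i)\le u\}-u1\{q_i\le u\}+\int_0^u1\{q_i\le v\}\,dv .
\]
The left side has mean zero, so
\[
R_{n0}^p(u)=\gamma_n(u)-u\,\alpha_n(u)+\int_0^u\alpha_n(v)\,dv-\beta(u)'S_n .
\]
Each term is a bounded linear image of a sequence with a tight weak limit. Hence $R_{n0}^p$ is asymptotically tight. Since $\E[\varepsilon_1^2\mid X_1]=q_1(1-q_1)$, the central limit theorem shows that its finite-dimensional distributions converge to those of $R_\infty^p$. These two properties imply weak convergence (van der Vaart and Wellner, 1996, Theorem 1.5.4). By the first assertion, $\hat R_n^p\Rightarrow R_\infty^p$ as well. $\square$

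\section*{Appendix B: Proofs of the supplementary results}

\noindent\textbf{Proof of Proposition \ref{counter}(i):}
Let $X=(Z,V)$, where $Z$ is uniform on $[1/4,3/4]$, and $V$ is uniform on $\{0,1\}$ and independent of $Z$. Set
\[
p(X)=Z+\tfrac14\bigl(V-\tfrac12\bigr),\qquad q(X,\theta)=Z+\theta V,\qquad\Theta=[-1/4,1/4],\qquad\theta_0=0 .
\]
Then $\E[D-Z\mid Z]=0$, which is (\ref{weak}). Let $\hth$ be the moment estimator $2n^{-1}\sum_i(D_i-Z_i)$, truncated to $\Theta$. Assumptions \ref{a1}--\ref{a4} hold with $g=V$, $C=1$ and $b=2$. As soon as some $V_i$ equals one, $\hat w_i(1)=1-V_i$, and so
\[
\frac{\hat R_n^p(1)}{\sqrt n}=\frac1n\sum_i(D_i-Z_i)(1-V_i)\to-\frac1{16}\quad\text{a.s.}\qquad\square
\]

\noindent\textbf{Proof of Proposition \ref{counter}(ii):}
We adapt the classical observation that sines shatter geometrically spaced points; see Vapnik (1995). Let $X=(N,\phi)$, where $\Pp(N=j)=cj^{-4/3}$ for $j\ge1$, and $\phi$ is uniform on $[0,2\pi]$ and independent of $N$. Set
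\[
q(X,\theta)=\tfrac12+9^{-N}\sin(3^N\theta+\phi),\qquad\Theta=[-1,1],\qquad\theta_0=0,\qquad p(X)=q(X,0).
\]
Then $7/18\le q\le11/18$, $|g|\le1$, $|J|\le1$ and $\E[g(X,\theta)^2]=\E[9^{-N}]/2>0$. The law of $q(X,\theta)$ does not depend on $\theta$. So (\ref{null}) and Assumptions \ref{a2} and \ref{a3} hold.

Let $m=\lceil n^{2/3}\rceil$. The probability that some $j\in\{m+1,\dots,2m\}$ is missing from $N_1,\dots,N_n$ is at most $m\exp(-cn(2m)^{-4/3})\to0$. In that event put $\hth=0$. Otherwise take, for each such $j$, the first index $i$ with $N_i=j$, and let $I$ be the set of these $m$ indices.

Any open interval of length $3\pi3^{-j}$ contains an open interval of length $\pi3^{-j}$ on which $\sin(3^j\theta+\phi_i)$ has a prescribed sign. Starting from $(0,\pi3^{-m})$, pass to the leftmost such subinterval for $j=m+1,\dots,2m$ in turn. At each step, for the index $i\in I$ with $N_i=j$, prescribe the negative sign if $D_i=1$ and the positive sign if $D_i=0$. Let $\hth$ be the midpoint of the last interval. Then $|\hth|\le\pi3^{-m}$, so Assumption \ref{a1} holds, and
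\[
1\{\hat q_i\le1/2\}=D_i\qquad\text{for all }i\in I .
\]

For large $n$ we have $|\hat q_i-q_i|\le1/n$ and $|\hat g_i-g_i|\le1/n$ for all $i$. Hence $\hat\beta(1/2)$ and $n^{-1/2}\sum_i(D_i-\hat q_i)\hat g_i$ are $O_p(1)$, and
\[
\hat R_n^p(1/2)=\frac1{\sqrt n}\sum_{i\in I}\varepsilon_iD_i+\frac1{\sqrt n}\sum_{i\notin I}\varepsilon_i1\{\hat q_i\le1/2\}+O_p(1).
\]
The estimator depends only on the covariates and on $(D_i)_{i\in I}$. Given these, the second term has mean zero and variance at most one, so it is $O_p(1)$. In the first term, $\varepsilon_iD_i\ge D_i/3$. Given the covariates, $I$ is fixed and the $D_i$ are independent with means at least $7/18>1/3$. So with probability tending to one the first term is at least $m/(9\sqrt n)\ge n^{1/6}/9$. $\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{donsker}:}
Assumption \ref{a4} enters the proof of Theorem \ref{main} only through Lemma \ref{ind}, so it is enough to recover that lemma.

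We first show that $\kappa(\theta):=\sup_u\E|d_1(u,\theta)|\to0$ as $\theta\to\theta_0$. Since $\Pi$ is compact, it suffices to consider $\xi_j=d_1(u_j,\theta_j)$ along sequences $\theta_j\to\theta_0$ and $u_j\to u$. On $\{q_1\ne u\}$ we have $\xi_j\to0$ pointwise. On $\{q_1=u\}$ the indicator $1\{q_1\le u_j\}$ is constant, so $\xi_j$ does not change sign there. Therefore
\[
\E|\xi_j|\le|\E\xi_j|+2\,\E\bigl[|\xi_j|1\{q_1\ne u\}\bigr]\to0
\]
by Assumption \ref{a3} and dominated convergence.

A Lipschitz function of finitely many uniformly bounded Donsker classes is again Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.6). So the classes $\{\varepsilon_1d_1(u,\theta)\}$ and $\{|d_1(u,\theta)|\}$ are Donsker, and their empirical processes are asymptotically equicontinuous in $L_2$. The members of both classes vanish at $\theta_0$ and have second moment at most $\kappa(\theta)$. Both empirical processes are thus $o_p(1)$ at $\hth$, uniformly in $u$. The first class has mean zero under $H_0$, and the second has mean at most $\kappa(\theta)$. This gives both claims of Lemma \ref{ind}. $\square$

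\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bahadur, R. R. (1966), ``A note on quantiles in large samples,'' \emph{Annals of Mathematical Statistics}, 37, 577--580.

Escanciano, J. C., and Goh, S. C. (2014), ``Specification analysis of linear quantile models,'' \emph{Journal of Econometrics}, 178, 495--507.

Escanciano, J. C., Sant'Anna, P. H. C., and Song, X. (2025), ``Specification tests for generalised propensity scores using double projections,'' \emph{Journal of Nonparametric Statistics}, doi:10.1080/10485252.2025.2551752.

Hoeffding, W. (1963), ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

Li, Y., and Song, X. (2025), ``A powerful chi-square specification test with support vectors,'' arXiv:2505.04414.

Neyman, J. (1959), ``Optimal asymptotic tests of composite statistical hypotheses,'' in \emph{Probability and Statistics: The Harald Cram\'er Volume}, ed.\ U. Grenander, 213--234.

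Rosenbaum, P. R., and Rubin, D. B. (1983), ``The central role of the propensity score in observational studies for causal effects,'' \emph{Biometrika}, 70, 41--55.

Sant'Anna, P. H. C., and Song, X. (2019), ``Specification tests for the propensity score,'' \emph{Journal of Econometrics}, 210, 379--404. Numbering follows the February 2019 version of arXiv:1611.06217.

Stute, W., and Zhu, L.-X. (2002), ``Model checks for generalized linear models,'' \emph{Scandinavian Journal of Statistics}, 29, 535--545.

van der Vaart, A. W., and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, New York: Springer.

van der Vaart, A. W., and Wellner, J. A. (2007), ``Empirical processes indexed by estimated functions,'' \emph{IMS Lecture Notes--Monograph Series}, 55, 234--252.

Vapnik, V. N. (1995), \emph{The Nature of Statistical Learning Theory}, New York: Springer.

Vapnik, V. N., and Chervonenkis, A. Ya. (1971), ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory of Probability and Its Applications}, 16, 264--280.

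Wooldridge, J. M. (1990), ``A unified approach to robust, regression-based specification tests,'' \emph{Econometric Theory}, 6, 17--43.

\endgroup
\end{document}
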